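# EXACT SHIFTS FOR HARMONIC AND RATIONAL RESTARTS OF A K-STEP ARNOLDI METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicit restarting with exact shifts is known to find the extreme eigenvalues of a symmetric matrix if the starting vector has a component along each wanted eigenvector. Under the same assumption, and in exact arithmetic, this theorem is extended to interior eigenvalues and to unitary matrices. Both extensions come from one result on Hermitian matrices. It concerns Rayleigh–Ritz restarting in rational Krylov spaces with $p$ fixed poles, keeping a prescribed number of Ritz values at each end of the spectrum. The wanted eigenpairs are found from every such starting vector if and only if the poles do not interlace $p+1$ unwanted eigenvalues. In that case the worst asymptotic rate over all such starting vectors is determined exactly, for every matrix and every wanted eigenvalue. It follows that the Arnoldi method with harmonic shifts, keeping a prescribed number of values on each side of a target, finds the eigenvalues adjacent to the target. This holds for Hermitian matrices with a real target and any $p\ge2$, and for unitary matrices with a target on the unit circle and any $p\ge1$, provided the target is not an eigenvalue.

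**Key words:** Arnoldi method, exact shifts, harmonic Ritz values, rational Krylov method, global convergence.

**AMS(MOS) subject classification:** 65F15

## 1. Introduction

The implicitly restarted Arnoldi method of Sorensen [19] enlarges a Krylov space from dimension $k$ to dimension $k+p$ and then contracts it again by means of $p$ shifts. The shifts are called exact when they are the Ritz values to be discarded. Theorem 5.10 of [19] states that, for a symmetric matrix, the retained values converge to the $k$ largest eigenvalues. It assumes that the starting vector has a component along each wanted eigenvector and that the subdiagonal entries of the retained tridiagonal matrix stay away from zero.

Ordinary Ritz values are unreliable in the interior of the spectrum. It is customary there to use harmonic Ritz values [12, 15] as the shifts [14], or to work in a rational Krylov space [7, 17]. The argument of [19] does not carry over to these methods. It rests on the fact that the filter increases in modulus across the wanted part of the spectrum, and a filter with poles, or with zeros on both sides of the wanted eigenvalues, need not do so. A cycle may therefore favor a wrong eigenvector. The purpose of this paper is to decide exactly when the correct eigenvectors are found in spite of this.

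Section 2 defines the iteration for arbitrary fixed poles, and Section 3 shows that harmonic restarting is a special case. Section 4 divides the choices of poles into two classes. The main result, Theorem 5.12, is proved in Section 5. Section 6 applies it to interior eigenvalues and bounds the number of restarts in the Hermitian case. Section 7 gives an example.

The closest earlier work is due to Aishima. Building on Crouzeix, Philippe and Sadkane [6], he removed the assumption on the subdiagonal entries [1]. Both his theorem and Sorensen's are qualitative, as noted in [5]. He also proved that restarted projection methods, including rational Krylov methods [2] and methods with harmonic extraction [3], converge under suitable hypotheses to eigenpairs, though not necessarily to the wanted ones. The analysis of harmonic extraction by Jia [10] presupposes that the subspace approaches the eigenvector. Rates for prescribed filters are given in [4] and in [19, Theorem 5.1]. Sharp one-cycle estimates for polynomial restarting with a single retained vector are due to Knyazev [11] and to Zhou and Neymeyr [22]. That retained Ritz vectors act as a form of deflation was explained in [13, 20]. For general matrices exact shifts can fail [8].

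The present analysis identifies the limits for every restart length, under a condition on the poles that is necessary and sufficient. The theorems of [1, 19] for a fixed number of retained values are the case with no finite poles and one end of the spectrum. The monotonicity of the filter is replaced by a sign property of the Stieltjes transform of the residual. Exact arithmetic is assumed throughout.

## 2. The Restarted Krylov Spaces

Let $B$ be Hermitian, with eigenvalues $b_1>\dots>b_n$ and orthonormal eigenvectors $q_1,\dots,q_n$. A single-vector Krylov method sees at most one direction in each eigenspace, so nothing is lost by taking the eigenvalues to be simple. Multiple eigenvalues are always counted once.

Fix integers $k_+,k_-\ge0$ and $p\ge1$, with $k=k_++k_-\ge1$ and $n>k+p$. The wanted indices are
$$W=\{1,\dots,k_+\}\cup\{n-k_-+1,\dots,n\}.$$
The set of remaining indices is $U$, and $J=[b_{n-k_-},b_{k_++1}]$ is the smallest interval containing the unwanted eigenvalues. A vector $u$ is *admissible* if $q_j^Hu\ne0$ for all $j\in W$.

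We use the following standard facts [16]. Suppose $\mathcal K_l(B,w)=\mathrm{Span}\{w,Bw,\dots,B^{l-1}w\}$ has dimension $l$. Its *Ritz polynomial* is the unique monic $\chi$ of degree $l$ with $\chi(B)w\perp\mathcal K_l(B,w)$. The zeros of $\chi$ are the Ritz values, and they are real and simple. If the space is not invariant, the $i$-th largest zero is less than $b_i$ and the $i$-th smallest is greater than $b_{n+1-i}$.

Fix a monic complex polynomial $\omega$ of degree at most $p$ that vanishes at no eigenvalue of $B$. Its zeros are the finite poles.

**ALGORITHM 2.1.** Given an admissible $u_0$, for $m=0,1,2,\dots$

1. Put $w_m=\omega(B)^{-1}u_m$ and $Z_m=\mathcal K_{k+p}(B,w_m)$. If $Z_m$ is invariant, stop.
2. Factor the Ritz polynomial of $Z_m$ into monic polynomials $\phi_{m+1}\psi_{m+1}$, where $\phi_{m+1}$ has the $k_+$ largest and the $k_-$ smallest zeros.
3. Put $u_{m+1}=\psi_{m+1}(B)w_m$.

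The $p$ zeros of $\psi_{m+1}$ are the exact shifts. For $\omega=1$ and $k_-=0$ this is the iteration of [19, Theorem 5.10].

Let $X_m=\mathcal K_k(B,u_m)$, and let $\phi_0$ be the Ritz polynomial of $X_0$. Denote the zeros of $\phi_m$, in decreasing order, by $\theta_{j,m}$, $j\in W$, and put
$$r_m=\phi_m(B)u_m,\qquad x_{j,m}=\prod_{i\in W,\ i\ne j}(B-\theta_{i,m}I)\,u_m .$$

**LEMMA 2.2.** *Until the algorithm stops, the following hold.*

1. *The vector $u_m$ is admissible, $X_m\subset Z_m$, and all shifts lie in $J$.*
2. *We have $(B-\theta_{j,m}I)x_{j,m}=r_m\perp X_m$. Thus the $(\theta_{j,m},x_{j,m})$ are the Ritz pairs of $X_m$.*
3. *The vector $r_{m+1}$ is nonzero and spans the orthogonal complement of $Z_m$ in $\mathcal K_{k+p+1}(B,w_m)$.*
4. *For $j\le k_+$ we have $\theta_{j,m}\le\theta_{j,m+1}<b_j$. The reverse inequalities hold for the other $j\in W$.*

*Proof.* We use induction on $m$. The inclusion follows from $u_m=\omega(B)w_m$. The Courant–Fischer theorem and the facts quoted above give (4) and place the shifts in $J$. Hence $u_{m+1}$ is admissible. Since $r_{m+1}=(\phi_{m+1}\psi_{m+1})(B)w_m$, statement (3) holds. Since $X_{m+1}\subset Z_m$, statement (2) follows at step $m+1$. □

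If the algorithm stops, then $Z_m$ is an invariant space containing an admissible vector. It therefore contains every wanted eigenvector, and the problem is solved. Statements about limits will refer to runs that do not stop.

## 3. Harmonic Shifts as Polynomial Filters

Algorithm 2.1 appears to require the solution of linear systems. In two important cases it does not. Let $\sigma$ be a target that is not an eigenvalue of $A$, and suppose that
$$(A-\sigma I)^{-1}=\alpha(B-\xi I),\qquad B=B^H,\quad \alpha,\xi\in\mathbf C. \tag{3.1}$$
Take $\omega(s)=(s-\xi)^p$ and write $u_m=(A-\sigma I)^kv_m$. Then
$$X_m=(A-\sigma I)\mathcal K_k(A,v_m),\qquad Z_m=(A-\sigma I)\mathcal K_{k+p}(A,v_m).$$

A harmonic Ritz pair $(\vartheta,y)$ of $\mathcal K_{k+p}(A,v_m)$ is defined by $(A-\vartheta I)y\perp Z_m$. This says that $(\theta,(A-\sigma I)y)$ is a Ritz pair of $B$ on $Z_m$, where
$$(\vartheta-\sigma)^{-1}=\alpha(\theta-\xi).$$
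As usual, $\theta=\xi$ corresponds to $\vartheta=\infty$. Moreover,
$$(B-\theta I)(B-\xi I)^{-1}=I-\frac{A-\sigma I}{\vartheta-\sigma}. \tag{3.2}$$
Thus $v_{m+1}$ is a multiple of $\prod(A-\vartheta I)v_m$, the product being over the finite discarded harmonic Ritz values. This is the implicitly restarted Arnoldi method for $A$ with harmonic shifts, and it uses only products with $A$.

If $A$ is Hermitian and $\sigma$ is real, then (3.1) holds with $B=(A-\sigma I)^{-1}$ and $\xi=0$. If $A$ is unitary and $|\sigma|=1$, it holds with
$$B=\mathrm i(\sigma I+A)(\sigma I-A)^{-1},\qquad \xi=-\mathrm i,\qquad \alpha=\mathrm i/(2\sigma).$$
Here an eigenvalue $\sigma e^{\mathrm i\varphi}$ of $A$ becomes the eigenvalue $-\cot(\varphi/2)$ of $B$.

In both cases the eigenvalues and the harmonic Ritz values lie on a closed curve through $\sigma$, namely the real line closed at infinity or the unit circle. Step 2 keeps the first $k_+$ harmonic Ritz values met on leaving $\sigma$ in one direction and the first $k_-$ met in the other. The wanted eigenvalues are selected from the spectrum of $A$ by the same rule.

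## 4. Some Choices of Poles

Call $\omega$ *interlacing* if it has $p$ real zeros that strictly interlace some $p+1$ unwanted eigenvalues. For $j\in W$ define
$$\epsilon_j=\min_{\deg f\le p,\ f(b_j)=1}\ \max_{i\in U}\left|f(b_i)\frac{\omega(b_j)}{\omega(b_i)}\right|. \tag{4.1}$$
This is the best damping of the unwanted components, relative to the $j$-th, that a fixed filter $f/\omega$ can achieve. It is positive because $|U|>p$. Taking real parts of coefficients shows that real and complex $f$ give the same minimum.

Interlacing poles can bring the iteration to a standstill. The proof prescribes Ritz values in the manner of Scott [18].

**LEMMA 4.2.** *If $\omega$ is interlacing, then $\epsilon_j\ge1$ for all $j\in W$. Moreover, there is an admissible $u_0$ for which the algorithm never stops and $u_m=u_0$ for all $m$.*

*Proof.* Let $U_0$ index the $p+1$ interlaced eigenvalues. Suppose a real $f$ gave a value less than one in (4.1). Then $\omega-\omega(b_j)f$ would alternate in sign on these eigenvalues and would also vanish at $b_j\notin J$. This is impossible for a polynomial of degree at most $p$.

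The eigenvalues indexed by $W\cup U_0$ leave $k+p$ gaps, and $p$ of these contain a zero of $\omega$. Let $\phi$ be monic of degree $k$ with a zero in each of the others, which are the $k_+$ highest and the $k_-$ lowest gaps. Put $\chi(s)=\prod_{i\in W\cup U_0}(s-b_i)$. The numbers $(\phi\omega\chi')(b_i)$, $i\in W\cup U_0$, are positive, so we may set
$$w_0=\sum_{i\in W\cup U_0}(\phi\omega\chi')(b_i)^{-1/2}q_i,\qquad u_0=\omega(B)w_0 .$$
If $\deg f<k+p$, then
$$w_0^Hf(B)(\phi\omega)(B)w_0=\sum_{i\in W\cup U_0} \frac{f(b_i)}{\chi'(b_i)}=0,$$
since the sum is a divided difference of order $k+p$. The space $Z_0$ is not invariant, because $w_0$ has $k+p+1$ nonzero components. Its Ritz polynomial is $\phi\omega$. Hence $\psi_1=\omega$ and $u_1=u_0$. □

For all other poles the enlarged space captures a fixed fraction of the residual. Let $P_m$ be the orthogonal projector onto $Z_m$.

**LEMMA 4.3.** *If $\omega$ is not interlacing, then $\epsilon_j<1$ for all $j\in W$. Moreover, for each run there is a $c>0$ such that $\|P_mr_m\|\ge c\|r_m\|$ for all large $m$.*

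*Proof.* At least one of the following cases occurs. In each we define a function $g$.

- (a) The degree of $\omega$ is less than $p$. Put $g=1$.
- (b) There is a nonreal zero $\xi$. Put $g(s)=\pm\mathrm i/(s-\xi)$.
- (c) There are two real zeros $\xi,\xi'$, counted with multiplicity, with no eigenvalue between them. Put $g(s)=1/((s-\xi)(s-\xi'))$.
- (d) There is a real zero $\xi\notin J$. Put $g(s)=\pm1/(s-\xi)$.

In every case $g\omega$ is a polynomial of degree less than $p$. With the proper sign, $\mathrm{Re}\,g>0$ at all unwanted eigenvalues, and in cases (a)–(c) at all eigenvalues.

Consider $1-t(b_j-s)g(s)$, where $t$ is small and has the sign of $b_j-s$ on $J$. This function equals one at $b_j$ and has modulus less than one at the unwanted eigenvalues. Its product with $\omega$ is a polynomial of degree at most $p$. Thus $\epsilon_j<1$.

The vector $d=g(B)r_m=(g\omega\phi_m)(B)w_m$ lies in $Z_m$. In cases (a)–(c),
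$$\|P_mr_m\|\ge\frac{|r_m^Hd|}{\|d\|}\ge\frac{\min_i\mathrm{Re}\,g(b_i)}{\max_i|g(b_i)|}\,\|r_m\|.$$

In case (d), suppose first that none of the monotone sequences $\theta_{j,m}$ tends to $\xi$. The shifts lie in $J$, so for large $m$ every Ritz value of $Z_m$ is at least some distance $c'>0$ from $\xi$. Then
$$\|P_mr_m\|=\|P_m(B-\xi I)d\|\ge c'\|d\|\ge c'\|r_m\|/\|B-\xi I\|.$$
If instead $\theta_{j,m}\to\xi$, use the vector
$$d=(B-\xi I)^{-1}x_{j,m}=[(B-\xi I)(B-\theta_{j,m}I)]^{-1}r_m\in Z_m .$$
The matrix acting on $r_m$ tends to the positive definite matrix $(B-\xi I)^{-2}$, and the estimate used for (a)–(c) applies. □

## 5. Global Convergence Results

Until the statement of the main theorem, assume that $\omega$ is not interlacing. We first identify the limits of the retained Ritz values and then determine the rate. The tool for the first task is the Stieltjes transform of the residual,
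$$S_m(y)=\frac{r_m^H(yI-B)^{-1}r_m}{\|r_m\|^2}=\frac1{\|r_m\|^2}\sum_{i=1}^n\frac{|q_i^Hr_m|^2}{y-b_i}. \tag{5.1}$$
A wrong limit would have two consequences. The first is a residual estimate of the kind used in [1, 6]. The second concerns the sign of $S_m$.

**LEMMA 5.2.** *Let $j\le k_+$. Suppose that $\theta_{i,m}\to b_i$ for $i<j$, while $\theta_{j,m}\to\theta_*<b_j$. Then there are $K>0$ and $m_1$ such that, for all $m\ge m_1$,*
$$\|r_m\|^2\le K(\theta_*-\theta_{j,m})\|x_{j,m}\|^2, \tag{5.3}$$
*and, for every $y\in(\theta_*,b_j)$ that is not an eigenvalue,*
$$S_m(y)<1/K\quad\Longrightarrow\quad S_{m+1}(y)<0. \tag{5.4}$$

*Proof.* Write $r=r_m$, $x=x_{j,m}$ and $\theta=\theta_{j,m}$. For $y\in[\theta_*,b_j]$ put $[z,z']=z^H(yI-B)z'$. Let $N=\mathrm{Span}\{x_{i,m}:i<j\}$. There is a $\Delta>0$ such that $\theta_{i,m}\ge b_j+\Delta$ for all $i<j$ and all large $m$. Then $[z,z]\le-\Delta\|z\|^2$ on $N$.

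The form is positive semidefinite on
$$Y=\{z\in Z_m:\ [z',z]=0\text{ for all }z'\in N\}.$$
Otherwise it would be negative definite on a $j$-dimensional subspace of $Z_m$, and this would give $\theta_{j,m+1}>y\ge\theta_*$. Note that $x\in Y$.

The vector $d_0=P_mr$ is orthogonal to $X_m$, and Lemma 4.3 gives $r^Hd_0\ge c^2\|r\|^2$. Choose $z\in N$ with $d_0-z\in Y$. From $\Delta\|z\|^2\le|[z,z]|=|[z,d_0]|$ we obtain $\|z\|\le(b_1-b_n)\|r\|/\Delta$. Also, $z$ is orthogonal to $r$ and to $x$. A suitable multiple $d$ of $d_0-z$ therefore satisfies
$$d\in Y,\qquad x^Hd=0,\qquad r^Hd=\|r\|^2,\qquad [d,d]\le K\|r\|^2,$$
where $K$ is independent of $y$ and of $m\ge m_1$.

Take $y=\theta_*$. Then $[x,x]=(\theta_*-\theta)\|x\|^2$ and $[x,d]=-\|r\|^2$. The Cauchy–Schwarz inequality on $Y$ gives (5.3).

Now take $y$ as in (5.4). It is not a Ritz value of $Z_m$, so there is a $\hat z\in Z_m$ with $r-(yI-B)\hat z\perp Z_m$. This last vector lies in $\mathcal K_{k+p+1}(B,w_m)$. By Lemma 2.2 it equals $\beta r_{m+1}$ for some scalar $\beta$.

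We have $[z',\hat z]=z'^Hr$ for all $z'\in Z_m$. Hence $\hat z\in Y$ and $[d,\hat z]=\|r\|^2$, and the Cauchy–Schwarz inequality gives $[\hat z,\hat z]\ge\|r\|^2/K$. Expanding the quadratic form of $(yI-B)^{-1}$ at $r-(yI-B)\hat z$ yields
$$|\beta|^2\|r_{m+1}\|^2S_{m+1}(y)=\|r\|^2S_m(y)-[\hat z,\hat z]\le\|r\|^2\,(S_m(y)-1/K).$$
This proves (5.4). □

These two consequences are incompatible. The first keeps $S_m$ positive just above the wrong limit. The second makes the negative values of $S_m$ spread downward from the eigenvalue that was missed.

**LEMMA 5.5.** *For every $j\in W$, $\theta_{j,m}\to b_j$.*

*Proof.* Delete the eigenvectors orthogonal to $u_0$. This does not change the run, and $\omega$ remains noninterlacing. It is enough to treat $j\le k_+$, since the other indices follow on replacing $B$ by $-B$. Suppose $j$ is the first index with a limit $\theta_*<b_j$, and use the notation of the preceding proof.

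By (5.3), $\|(B-\theta I)x\|/\|x\|\to0$. Hence $\theta_*=b_l$ for some $l>j$, and $|q_l^Hx|/\|x\|\to1$. Let $\tilde S_m$ be (5.1) with the term $i=l$ omitted. We have $q_i^Hr=(b_i-\theta)q_i^Hx$ and $x^Hr=0$. Together with (5.3) these give, for large $m$,
$$\tilde S_m(\theta)=\frac{(b_l-\theta)|q_l^Hx|^2}{\|r\|^2}\ge\frac{|q_l^Hx|^2}{K\|x\|^2}\ge\frac1{2K}.$$
The functions $\tilde S_m$ have a common Lipschitz constant near $b_l$. There is consequently a fixed $y_0\in(b_l,b_{l-1})$ such that
$$S_m(y_0)\ge\tilde S_m(y_0)>0\quad\text{for all large }m. \tag{5.6}$$

On the other hand, every zero of $\psi_m$ is less than $\theta_{j,m}\le b_l$, so $q_{l-1}^Hu_m\ne0$ for all $m$. Each zero of $\phi_{m_1}$ is either greater than $b_j$ or at most $b_l$, so none equals $b_{l-1}$. Thus $q_{l-1}^Hr_{m_1}\ne0$, and $S_{m_1}(y)\to-\infty$ as $y$ increases to $b_{l-1}$. Choose $y_1\in(y_0,b_{l-1})$ with $S_{m_1}(y_1)<0$.

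The functions $S_m$ have a common Lipschitz constant $L$ on $[y_0,y_1]$. Suppose $m\ge m_1$ and $S_m(y)<0$ at a point of this interval. Then $S_m<1/K$ at all points of the interval within $1/(KL)$ of $y$, and by (5.4), $S_{m+1}<0$ at those points. Starting from $y_1$, we conclude that $S_m<0$ on all of $[y_0,y_1]$ for every large $m$. This contradicts (5.6). □

We turn to the rate. Call cycle $m$ *separated* if each $\theta_{i,m}$ lies outside $J$, on the same side as $b_i$. A separated cycle is followed by separated cycles, and one occurs by Lemma 5.5. Put
$$\pi(s)=\prod_{i\in W}(s-b_i),\qquad D_m=\prod_{i\in W}\mathrm{dist}(\theta_{i,m},J).$$
For a separated cycle, comparison of the factors one at a time gives
$$1\le\frac{\phi_{m+1}(s)}{\phi_m(s)}\le\frac{D_{m+1}}{D_m}\qquad(s\in J). \tag{5.7}$$
For $k=1$ and $\omega=1$, the next lemma is an estimate of the type given in [11, 22].

**LEMMA 5.8.** *If cycle $m$ is separated, then for every $j\in W$*
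$$\frac{|\phi_{m+1}(b_j)|}{D_{m+1}}\le\epsilon_j^2\,\frac{|\phi_m(b_j)|}{D_m}.$$

*Proof.* Let $\pi_j(s)=\pi(s)/(s-b_j)$ and $f_m=\psi_{m+1}/\psi_{m+1}(b_j)$. For $i\in U$ put
$$c_i=\left|\frac{\omega(b_j)}{\omega(b_i)}\right|,\qquad a_{i,m}=|\pi_j(b_i)|\frac{|q_i^Hu_m|^2}{|q_j^Hu_m|^2},\qquad \nu_{i,m}=a_{i,m}|\phi_{m+1}(b_i)|.$$
The vector $\pi_j(B)u_m\in X_m$ is orthogonal to $r_m$, and $\pi_j\phi_m$ has one sign on $J$. Therefore
$$|\pi_j(b_j)\phi_m(b_j)|=\sum_{i\in U}a_{i,m}|\phi_m(b_i)|. \tag{5.9}$$
Since $a_{i,m+1}=a_{i,m}c_i^2f_m(b_i)^2$, the same identity at step $m+1$ reads
$$|\pi_j(b_j)\phi_{m+1}(b_j)|=\sum_{i\in U}\nu_{i,m}c_i^2f_m(b_i)^2. \tag{5.10}$$

For any real polynomial $h$ of degree less than $p$, the vector $\pi(B)h(B)w_m\in Z_m$ is orthogonal to $r_{m+1}$. This says that
$$\sum_{i\in U}\nu_{i,m}c_i^2f_m(b_i)\,(b_i-b_j)h(b_i)=0.$$
These are the normal equations for minimizing $\sum\nu_{i,m}c_i^2f(b_i)^2$ over real $f$ with $\deg f\le p$ and $f(b_j)=1$. So $f_m$ is a minimizer, and (5.10) is at most $\epsilon_j^2\sum\nu_{i,m}$. Now apply (5.7) and (5.9). □

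The factor $\epsilon_j$ cannot be reduced, even asymptotically. The reduction to $p+1$ eigenvalues in the next proof is familiar from the worst-case analysis of conjugate gradients [9]. Here the worst case must be sustained through all the restarts.

**LEMMA 5.11.** *Let $j\in W$ and $0<\epsilon<\epsilon_j$. There is an admissible $u_0$ for which the algorithm never stops and $|\phi_{m+1}(b_j)|\ge\epsilon^2|\phi_m(b_j)|>0$ for all $m$.*

*Proof.* The real $f$ in (4.1) form an affine space of dimension $p$. Its convex subsets $\{f:c_i|f(b_i)|<\epsilon_j\}$, $i\in U$, have empty intersection. By Helly's theorem, (4.1) is unchanged when $U$ is replaced by a suitable subset $U_0$ of $p+1$ indices.

Let $\ell_i$, $i\in U_0$, be the Lagrange polynomials for these eigenvalues, and put $t_i=|\ell_i(b_j)|/c_i$. In the variables $z_i=c_if(b_i)\,\mathrm{sign}\,\ell_i(b_j)$, the constraint $f(b_j)=1$ becomes $\sum t_iz_i=1$. Thus $\epsilon_j=1/\sum t_i$. Take
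$$u_0=\sum_{i\in W}q_i+\eta\sum_{i\in U_0}\frac{(t_i|b_j-b_i|)^{1/2}}{|\pi(b_i)|}\,q_i .$$
As $\eta\to0$, the space $X_0$ tends to the wanted invariant subspace. For small $\eta>0$, therefore, cycle $0$ is separated and $D_0$ is close to $D=\prod_{i\in W}\mathrm{dist}(b_i,J)$.

For $i\in U_0$ put $\tau_{i,m}=\nu_{i,m}/t_i$, and let $R_m=\max_i\tau_{i,m}/\min_i\tau_{i,m}$. The least squares problem that determines $f_m$ has the solution
$$z_i=\frac{\tau_{i,m}^{-1}}{\sum_lt_l\tau_{l,m}^{-1}}\ge\frac{\epsilon_j}{R_m}.$$
In particular none of the $k+p+1$ components is annihilated, and the algorithm never stops.

The number $\tau_{i,m+1}$ equals $\tau_{i,m}^{-1}\phi_{m+2}(b_i)/\phi_{m+1}(b_i)$ times a factor independent of $i$. By (5.7), $R_{m+1}\le R_mD_{m+2}/D_{m+1}$. Also $\tau_{i,0}=\eta^2\phi_1(b_i)/\pi(b_i)$, so $R_0\le D/D_1$. Hence $R_m\le(D/D_0)^2$ for all $m$. Now (5.7), (5.9) and (5.10) give
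$$|\phi_{m+1}(b_j)|\ge\epsilon_j^2(D_0/D)^4|\phi_m(b_j)|>0,$$
and it remains to take $\eta$ small. □

The results may now be assembled.

**THEOREM 5.12.** *For Algorithm 2.1, in the setting of Section 2, the following are equivalent.*

1. *The polynomial $\omega$ is not interlacing.*
2. *We have $\epsilon_j<1$ for every $j\in W$.*
3. *For every admissible $u_0$, either the algorithm stops with the wanted eigenpairs, or $\theta_{j,m}\to b_j$ for every $j\in W$.*

*When these conditions hold, every run that does not stop reaches a separated cycle. From then on, for each $j\in W$, every cycle multiplies the quantity*
$$\prod_{i\in W}\frac{|b_j-\theta_{i,m}|}{\mathrm{dist}(\theta_{i,m},J)}$$
*by at most $\epsilon_j^2$, and*
$$|b_j-\theta_{j,m}|=O(\epsilon_j^{2m}),\qquad \sin\angle(x_{j,m},q_j)=O(\epsilon_j^m).$$
*The implied constants depend on the run. For every $B$ and $j$, the first estimate fails for some admissible $u_0$ if $\epsilon_j$ is replaced by a smaller positive number.*

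*Proof.* The equivalence follows from Lemmas 4.2, 4.3 and 5.5. The contraction is Lemma 5.8. The factors of $\phi_m(b_j)$ with $i\ne j$ have nonzero limits, so the eigenvalue estimate follows, and Lemma 5.11 shows that it is sharp.

By (5.9), $|q_i^Hu_m|/|q_j^Hu_m|=O(\epsilon_j^m)$ for $i\in U$. A multiple $z$ of $\pi_j(B)u_m\in X_m$ therefore has the form $q_j+e$ with $\|e\|=O(\epsilon_j^m)$. If $x$ is the unit Ritz vector for $\theta_{i,m}$, $i\ne j$, then
$$(\theta_{i,m}-b_j)x^Hz=x^H(B-b_jI)z=x^H(B-b_jI)e=O(\epsilon_j^m).$$
Thus $z$ is within $O(\epsilon_j^m)$ of a multiple of $x_{j,m}$. □

*Remark 1:* The stationary iteration of [19, Theorem 5.1] has $\omega=1$ and a fixed filter $\psi$. Its factor is $\gamma=\max_U|\psi(b_i)|/\min_W|\psi(b_i)|$. By (4.1), $\epsilon_j\le\gamma$ for every $j$ and every $\psi$ of degree $p$.

## 6. The Interior Eigenvalue Problem

Return to the harmonic method of Section 3, and let $\lambda_i$ be the eigenvalue of $A$ that belongs to $q_i$. The polynomial $(s-\xi)^p$ is not interlacing if $p\ge2$ or if $\xi$ is not real. As $f$ ranges over the polynomials of degree at most $p$, $f(B)(B-\xi I)^{-p}$ ranges over the polynomials in $A$ of degree at most $p$. Theorem 5.12 and Lemma 4.2 therefore give the following.

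**THEOREM 6.1.** *Suppose that $A$ is Hermitian, $\sigma$ is real and $p\ge2$, or that $A$ is unitary, $|\sigma|=1$ and $p\ge1$. Assume that $\sigma$ is not an eigenvalue and that $v_0$ is admissible. Then the harmonic method of Section 3 either stops with the wanted eigenpairs or converges to them. The error in the $j$-th harmonic Ritz value is $O(\epsilon_j^{2m})$ and the error in the direction of its vector is $O(\epsilon_j^m)$, where*
$$\epsilon_j=\min_{\deg f\le p,\ f(\lambda_j)=1}\ \max_{i\in U}|f(\lambda_i)|<1 .$$
*No smaller factor is valid in the eigenvalue estimate for all admissible $v_0$. If $A$ is Hermitian, $p=1$, and unwanted eigenvalues lie on both sides of $\sigma$, then the method stagnates for some admissible $v_0$.*

The threshold $p=2$ is the one known for restarted minimal residual iterations on indefinite systems; see [21].

In practice one often keeps the $k$ values nearest to the target without prescribing their sides. Under the hypotheses of the next result, this rule skips no eigenvalue on either side. The result does not say how the $k$ values are divided between the sides.

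**COROLLARY 6.2.** *Let $A$ be Hermitian and $p\ge2$. Let $\sigma$ be real, and neither an eigenvalue nor the midpoint of two eigenvalues. Let $v_0$ have a component in every eigenspace. Suppose that each cycle keeps the $k$ harmonic Ritz values nearest to $\sigma$ and that the iteration does not stop. Then the numbers $k_\pm$ kept on the two sides are eventually constant, and the convergence estimates of Theorem 6.1 hold with these numbers.*

*Proof.* The rule keeps the $k$ Ritz values of $B=(A-\sigma I)^{-1}$ of largest modulus. The inclusion $X_m\subset Z_m$, Lemma 2.2(2) and case (c) of Lemma 4.3 do not depend on the selection. If $X_m$ has $a$ nonnegative Ritz values, compare them with the $a$ largest Ritz values of $Z_m$, and compare the others with the $k-a$ smallest. This shows that the smallest retained modulus $\varrho_m$ and the sum $\Sigma_m$ of the retained moduli are nondecreasing.

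Let $x\in X_m$ be a unit Ritz vector with value $\theta\ge0$ and residual $r$. Put $d=P_mr/\|P_mr\|$. Then $d\perp X_m$ and $d^HBx=\|P_mr\|\ge c\|r\|$. The larger Ritz value of $\mathrm{Span}\{x,d\}$ is thus at least $\theta+c^2\|r\|^2/(2\|B\|)$. Replace $x$ by the corresponding Ritz vector and apply Ky Fan's maximum principle to the $a$ largest Ritz values of $Z_m$. This gives
$$\Sigma_{m+1}\ge\Sigma_m+c^2\|r\|^2/(2\|B\|).$$
The same holds for $\theta<0$. Since $\Sigma_m$ is bounded, all residuals tend to zero.

It follows that $\varrho=\lim\varrho_m$ is the modulus of an eigenvalue of $B$. By hypothesis one of $\pm\varrho$, say $-\varrho$, is not an eigenvalue. For large $m$, the retained negative values are close to eigenvalues and are at most $-\varrho_m$, so they are less than $-\varrho$. Their successors in $Z_m$ have modulus greater than $\varrho\ge\varrho_{m+1}$ and are retained too. The number of retained negative values is thus eventually nondecreasing, and hence eventually constant.

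From some $m\ge1$ on, the iteration is therefore Algorithm 2.1. Each earlier shift has modulus at most $\varrho_m\le|\theta_{j,m}|<|b_j|$ for all $j\in W$. So $u_m$ is admissible, and Theorem 6.1 applies. □

The proof of Lemma 5.5 does not bound the length of the initial phase. For the Hermitian harmonic method with fixed $k_\pm$, an explicit bound is available. Translate so that $\sigma=0$, and put $\kappa=\|A\|\|A^{-1}\|$. Let $j\le k_+$, and suppose that $A$ has at least $j$ positive eigenvalues, the smallest being $\lambda_1<\dots<\lambda_j$. Let $\ell_1,\dots,\ell_j$ be their Lagrange polynomials. For an admissible unit vector $v_0$ put
$$\gamma_i=|q_i^Hv_0|,\qquad \Lambda=\max_{|t|\le\|A\|}\ \sum_{i\le j}\frac{|\ell_i(t)|}{\gamma_i}\ \ge1 .$$
Negative eigenvalues are treated by changing the sign of $A$.

**THEOREM 6.3.** *In this setting let $p\ge2$ and $0<\eta<1$. Unless the method has stopped, the harmonic Ritz value $\vartheta_{j,m}=1/\theta_{j,m}$ satisfies*
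$$\lambda_j\le\vartheta_{j,m}\le\frac{\lambda_j}{1-\eta}\qquad\text{for all}\quad m\ge\frac{\kappa^2}{\eta}\bigl(173+3\ln(2\kappa\Lambda)\bigr).$$

*Proof.* Here $B=A^{-1}$ and $r_m=\prod_{i\in W}(I-\theta_{i,m}A)v_m$. Both $r_m$ and $r_{m+1}$ are monic polynomials in $B$ of degree $k+p$ applied to $w_m$. Their difference lies in $Z_m$, so $r_{m+1}=(I-P_m)r_m$. Since $A^2r_m\in Z_m$,
$$\|r_{m+1}\|\le\|(I-A^2/\|A\|^2)r_m\|\le(1-\kappa^{-2})\|r_m\|.$$
Also $\|r_0\|\le1$, because $r_0\in v_0+X_0$ and $r_0\perp X_0$. Put
$$m_1=\left\lceil\kappa^2\Bigl(\ln\frac\Lambda\eta+\frac4{3\eta}\ln(2\kappa\Lambda)\Bigr)\right\rceil\le\frac{\kappa^2}\eta\bigl(2+3\ln(2\kappa\Lambda)\bigr).$$
For $m\ge m_1$ the number $\delta=\Lambda\|r_m\|/\eta$ satisfies $\delta^{3\eta/4}\le1/(2\kappa\Lambda)$.

The error $\rho_m=1-\lambda_j\theta_{j,m}$ is nonnegative and nonincreasing. Fix $m\ge m_1$ with $\rho=\rho_m\ge\eta$, and write $\theta=\theta_{j,m}$. By (3.2),
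$$r_m=G(A)(I-\theta A)H(A)v_0,\qquad G(t)=\prod_{i<j}(1-\theta_{i,m}t),\qquad H(t)=\prod_\mu(1-\mu t).$$
Here $\mu$ runs over all past shifts of Algorithm 2.1 and the retained values below $\theta$. Every such $\mu$ is at most $\theta$.

Interpolation gives, for any polynomial $g$ of degree less than $j$,
$$|g(t)|\le\Lambda\max_{i\le j}\gamma_i|g(\lambda_i)|\qquad(|t|\le\|A\|). \tag{6.4}$$
Taking $g=G$ and $t=0$, we find an $i\le j$ with $\gamma_i|G(\lambda_i)|\ge1/\Lambda$. Since $1-\theta\lambda_i\ge\eta$, the $i$-th component of $r_m$ shows that $H(\lambda_i)\le\delta<1$. On $[0,\lambda_j]$ the function $H$ is positive and log-concave, and $H(0)=1$. Hence
$$H(\lambda_j)=\min_{[0,\lambda_j]}H\le\delta .$$
In particular some $\mu$ is positive, so $\theta>0$ and $\rho<1$.

Let $T=\{t:|1-\theta t|\le\rho/4\}$. For $t\in T$ the ratio $a=t/\lambda_j$ satisfies
$$\frac{3\rho}4\le a-1\le\frac{5\rho}{4(1-\rho)} .$$
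Bernoulli's inequality gives $1-\mu t\le(1-\mu\lambda_j)^a$. Since $\rho\ln(1/\rho)\le1-\rho$, we have $\rho^{a-1}\ge\exp(-5/4)>1/4$. Therefore also
$$\mu t-1\le\rho/4\le\rho^a\le(1-\mu\lambda_j)^a.$$
Multiplying over $\mu$ gives
$$|H(t)|\le H(\lambda_j)^a\le\frac{H(\lambda_j)}{2\kappa\Lambda}\qquad(t\in T). \tag{6.5}$$

Every $z\in\mathrm{Span}\{x_{1,m},\dots,x_{j,m}\}$ has the form $Ag(A)H(A)v_0$ with $\deg g<j$. By (6.4) and (6.5), the part of $z$ belonging to eigenvalues in $T$ has norm at most
$$\tfrac12\max_{i\le j}\lambda_i\gamma_i|g(\lambda_i)|H(\lambda_i)\le\tfrac12\|z\|.$$
Consequently $\|(I-\theta A)z\|^2\ge3\rho^2\|z\|^2/64$.

Put $\tau=\lambda_j/(2\|A\|^2)$ and $C=\tau A(I-\theta A)$, so that $\|C\|\le1$. The vector $\tilde z=(I+C)z$ lies in $Z_m$ because $p\ge2$. We have $z^H(B-\theta I)z\ge0$, $(B-\theta I)C=\tau(I-\theta A)^2$ and $2I+C\ge I$, and all these matrices commute. Hence
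$$\tilde z^H(B-\theta I)\tilde z\ge\tau\|(I-\theta A)z\|^2\ge\frac{3\tau\rho^2}{64}\|z\|^2\ge\frac{3\tau\rho^2}{256}\|\tilde z\|^2 .$$
In particular the vectors $\tilde z$ fill a space of dimension $j$. The Courant–Fischer theorem now gives
$$\rho_{m+1}\le\rho_m-\frac{\rho_m^2}{171\kappa^2}.$$
Thus $1/\rho_m$ grows by at least $1/(171\kappa^2)$ per cycle while $m\ge m_1$ and $\rho_m\ge\eta$. It follows that $\rho_m<\eta$ once $m\ge m_1+171\kappa^2/\eta$. □

*Remark 2:* This count is logarithmic in the starting components $\gamma_i$. It involves neither the order of $A$ nor the spacing of the unwanted eigenvalues. It uses only two of the $p$ new directions in each cycle and is not claimed to be sharp.

## 7. An Example and Conclusions

Theorem 6.1 is false with ordinary Ritz values in place of harmonic ones. Take
$$A=\mathrm{diag}(-2,-1,1,2),\qquad v_0=\tfrac12(1,1,1,1)^T,\qquad \sigma=-\tfrac14,\qquad k=k_+=1,\qquad p=2.$$
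The wanted eigenvalue is $1$. Whenever the components of $v$ are nonzero and symmetric about the origin, the ordinary Ritz values of $\mathcal K_3(A,v)$ are $0$ and $\pm\nu$ with $1<\nu<2$. The value $0$ is both the nearest to $\sigma$ and the first to its right. The filter $A^2-\nu^2I$ preserves the symmetry, so the spurious value $0$ is retained forever.

With harmonic shifts the same starting vector leads to the eigenvalue $1$. The Lagrange polynomials for the unwanted eigenvalues $-2,-1,2$ take the values $-\frac12,1,\frac12$ at $1$. Hence $\epsilon_1=\frac12$, and the eigenvalue error is $O(4^{-m})$.

In conclusion, the success of exact shifts for Hermitian matrices does not depend on the monotonicity of the filter. With fixed poles they find the wanted eigenpairs from every admissible vector precisely when each wanted component can be favored by some fixed filter. Asymptotically they then do at least as well as the best such filter for each eigenpair at once. Rounding errors, adaptively chosen poles and nonnormal matrices lie outside this analysis.
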